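# Auto-Lazy-BiO: Stochastic Bilevel Optimization That Pays for Second-Order Information Only When It Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy bilevel methods reuse Hessian- and Jacobian-vector products in the hope that these change slowly. Existing stochastic theory shows no resulting saving over the best non-lazy methods. With refresh period $N$, the recent SO-Lazy-BiO method needs $\mathcal O(N\epsilon^{-2})$ gradients and $\mathcal O(\epsilon^{-2})$ second-order evaluations, while non-lazy methods need $\mathcal O(\epsilon^{-2})$ of each. We propose Auto-Lazy-BiO, which chooses its own refresh period by auditing its progress. Under the same assumptions and oracles, it uses $\mathcal O(\epsilon^{-2})$ gradients, and its second-order cost is governed by how much the second-order information actually changes. That cost is $\mathcal O(\epsilon^{-2})$ on every problem and can be as low as $\tilde{\mathcal O}(\epsilon^{-1})$. It is $\tilde{\mathcal O}(\epsilon^{-3/2})$ on every definable problem with bounded sublevel sets. A lower bound for randomized algorithms shows that the method is optimal, up to logarithms, on a two-parameter family of problem classes, without being told either parameter.

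## 1 Introduction

**1) Background and Motivation:** We study the stochastic bilevel problem

$$\min_{x\in\mathbb R^u}\ \ell(x)\triangleq f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\arg\min_{y\in\mathbb R^l}g(x,y).\tag{1}$$

The upper-level (UL) objective $f$ may be nonconvex, and the lower-level (LL) objective $g$ is strongly convex in $y$. The hypergradient is

$$\nabla\ell(x)=a(x)+A(x)b(x),\tag{2}$$

where $a(x)=\nabla_xf(x,y^*(x))$, $b(x)=\nabla_yf(x,y^*(x))$, and $A(x)=\nabla y^*(x)^\top$. Estimating $a$ and $b$ takes only gradients. Multiplying by the *response Jacobian* $A$ takes Hessian-vector products (HVPs) and Jacobian-vector products (JVPs) of $g$, which cost more.

SO-Lazy-BiO (Anonymous) computes these products once every $N$ iterations. Its Theorem 5.5 gives the rate $\mathcal O(\sqrt{N/T})$ after $T$ iterations. Reaching $\mathbb E\|\nabla\ell\|^2\le\epsilon$ therefore takes $\mathcal O(N\epsilon^{-2})$ gradients and $\mathcal O(\epsilon^{-2})$ products. Increasing $N$ raises the first count and leaves the second unchanged, even when $A$ is constant.

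**2) Technical Challenges:** Three obstacles prevent an immediate improvement. First, a stored product $Ab$ expires when $b$ moves, even if $A$ stays fixed. Second, the algorithm does not know where $A$ changes, and checking a stored product at one point costs as much as recomputing it. Third, an unnoticed error can move the iterates uphill and undo earlier progress. This raises the following question.

> **(Q)**: Without further assumptions, can the number of second-order evaluations adapt to the actual variation of the second-order information, while the number of gradients stays $\mathcal O(\epsilon^{-2})$?

We show that it can. Our method checks a whole block of lazy steps at once. Its progress is an average of directional derivatives, and sampling estimates this average with $\tilde{\mathcal O}(\epsilon^{-1})$ products however long the block is. Our contributions are as follows.

- We design Auto-Lazy-BiO, which has no refresh period to tune. It needs $\mathcal O(\epsilon^{-2})$ gradients and
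$$\min\Big\{\mathcal O(\epsilon^{-2}),\ \tilde{\mathcal O}\big((1+\mathbb EV_b)\,\epsilon^{-1}+\mathbb EV_A\,\epsilon^{-3/2}\big)\Big\}$$
products in expectation. Here $V_A$ and $V_b$ are the total variations of $A$ and $b$ along its steps (Theorem 5.6).
- We also bound the number of refreshes by a quantity defined from the problem alone. This gives polynomial savings even when $A$ has a Lipschitz constant of order one (Corollary 5.7).
- If $A$ and $b$ have Lipschitz constants $\rho_A$ and $\rho_b$, the cost is $\tilde{\mathcal O}(\epsilon^{-1}+\rho_b\epsilon^{-3/2}+\rho_A\epsilon^{-2})$. We prove a matching lower bound (Theorem 5.8).

The improvement over non-lazy methods is instance-dependent. We do not improve the worst-case exponent, and Theorem 5.8 shows that no method can do so with these oracles.

## 2 Related Work

① **AID-Based Bilevel Optimization:** Ghadimi & Wang (2018) gave finite-time rates for approximate implicit differentiation (AID). Arbel & Mairal (2022), Grazzi et al. (2023), and Chen et al. (2024) obtain $\mathcal O(\epsilon^{-2})$ gradients and products under bounded variance. To our knowledge, this is the best previous guarantee in our setting. Variance reduction gives $\tilde{\mathcal O}(\epsilon^{-3/2})$, but it requires Lipschitz sample Hessians and repeated queries to one sample (Khanduri et al., 2021).

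② **Hessian/Jacobian-Free Bilevel Optimization:** These methods use an additional oracle for $\nabla_xg$. With fresh samples their complexity is $\tilde\Theta(\epsilon^{-3})$ in our convention (Kwon et al., 2024; Gu et al., 2026; Pan & Yang, 2026; Zhang et al., 2026). It drops to $\tilde{\mathcal O}(\epsilon^{-2})$ if smooth samples can be queried at two points (Kwon et al., 2024; Chen et al., 2026), or if $g$ is known to be quadratic (Zhang et al., 2026). We keep the five oracles of SO-Lazy-BiO and use each sample once.

③ **Infrequent Evaluations and Borrowed Techniques:** Lazy Hessians with a prescribed period are analyzed for exact oracles by Doikov et al. (2023) and, for bilevel problems, by Yang et al. (2026). Zhang et al. (2026) reuse UL gradients within a radius set by known Lipschitz constants. Chayti & Karimireddy (2024) and Gupta & Li (2026) combine cheap and expensive oracles in single-level problems.

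We build on several known devices.

- Accepting or rejecting steps of a cheap model comes from trust-region methods (Alexandrov et al., 1998; Blanchet et al., 2019).
- Estimating a function difference from gradients at random intermediate points is used by Cutkosky et al. (2023).
- Our product estimator combines recursive estimation (Nguyen et al., 2017) with a binary tree (Asi et al., 2021).
- Our definable corollary rests on Kurdyka (1998). Related gains are known for exact gradient descent (Josz, 2023) and for stochastic methods under a global Kurdyka–Łojasiewicz inequality (Fatkhullin et al., 2022).

## 3 Preliminaries

Write $A(x,y)=-\nabla^2_{xy}g(x,y)[\nabla^2_{yy}g(x,y)]^{-1}$, so that $A(x)=A(x,y^*(x))$. Matrix norms are operator norms. The constants $\mu,L_g,B,B_g,\sigma$ are those of Section 5.1.

Under those assumptions, $y^*$ is $(B_g/\mu)$-Lipschitz and $A(\cdot,\cdot)$ is bounded and Lipschitz. Hence $a$, $b$, $A$, and $\nabla\ell$ are Lipschitz. Let $\rho_A$ and $\rho_b$ be the smallest Lipschitz constants of $A(\cdot)$ and $b(\cdot)$. The algorithm uses only a positive bound $L\ge\max\{\operatorname{Lip}(\nabla\ell),B\rho_A\}$, which the assumptions supply. Set

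$$\theta=\frac1{100},\qquad\delta=\frac{\sqrt\epsilon}{100},\qquad s=\frac\delta L,\qquad\lambda=s\delta,\qquad\Sigma^2=\frac{2(B_g^2+\sigma^2)}{\mu^2},\qquad\Lambda=\log\frac1\epsilon.$$

Note that $\|A(x,y)\|\le\Sigma$. Appendix A constructs the following two subroutines.

**1) First-Order Probes:** $\mathrm{Probe}(x)$ uses $\mathcal O(\epsilon^{-1})$ gradients and returns $P=(x,\hat y,\hat a,\hat b)$ with $\|\hat b\|\le B$. Write $\hat A=A(x,\hat y)$; this matrix is never formed. Conditionally on the past, the error

$$e=\|\hat a-a(x)\|+\Sigma\|\hat b-b(x)\|+B\|\hat A-A(x)\|\quad\text{satisfies}\quad\mathbb Ee^2\le\theta^2\delta^2.\tag{3}$$

By (2), $\|\hat a+\hat A\hat b-\nabla\ell(x)\|\le e$.

**2) Second-Order Draws:** $\mathrm{Draw}(P,w)$ uses $\mathcal O(1)$ products in expectation. It returns a vector with mean $\hat Aw$ and second moment at most $\Sigma^2\|w\|^2$.

Let $\mathrm{Prod}(P,w,\tau)$ be the average of $\lceil\Sigma^2\|w\|^2/\tau^2\rceil$ independent draws, or zero if $w=0$. It has mean $\hat Aw$ and variance at most $\tau^2$. Products with short vectors are therefore cheap.

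## 4 The Auto-Lazy-BiO Algorithm

The algorithm works in rounds. Each round freezes the response Jacobian at its starting point, takes $N$ trial steps, and then keeps or discards all of them. For $i\ge1$, let $i^-$ be obtained by erasing the lowest $1$ in the binary expansion of $i$. Put

$$m=\lceil\Sigma^2B^2/(\theta\delta)^2\rceil,\qquad\bar W=\lceil\epsilon^{-3}\rceil,\qquad J=2+\lceil\log_2\bar W\rceil.$$

---

**Algorithm 1** The Auto-Lazy-BiO Algorithm.

Set $x=x_{\rm in}$ and $n=0$. While fewer than $\bar W$ trial steps have been taken, run the following round.

1. **Lazy steps.** Set $N=2^n$, $x_0=x$, and $\tau=\theta\delta/\sqrt{n+1}$. For $i=0,\dots,N-1$, call $P_i=\mathrm{Probe}(x_i)$ and compute
$$v_i=\begin{cases}\mathrm{Prod}(P_0,\hat b_0,\tau),&i=0,\\ v_{i^-}+\mathrm{Prod}(P_0,\hat b_i-\hat b_{i^-},\tau),&i\ge1.\end{cases}\tag{4}$$
Set $h_i=\hat a_i+v_i$, $d_i=h_i/\|h_i\|$ (zero if $h_i=0$), and $x_{i+1}=x_i-sd_i$.

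2. **Audit.** Form $n+2$ independent averages $Z_j$. Each averages $m$ independent copies of $\langle\mathrm{Draw}(P_I,\hat b_I),d_I\rangle$, with a fresh uniform $I\in\{0,\dots,N-1\}$ for every copy. Set
$$\hat\Pi=\frac1N\sum_{i<N}\langle\hat a_i,d_i\rangle+\operatorname{median}_jZ_j.$$

3. **Update.** If $\hat\Pi\ge4\delta$, *accept*: set $x\leftarrow x_N$ and $n\leftarrow n+1$. Otherwise *reject*: keep $x$ and set $n\leftarrow\max\{n-1,0\}$.

4. **Stopping test.** With probability $1/J$, pick a fresh uniform $I$ and form $J$ independent estimates $\hat a+\mathrm{Prod}(P,\hat b,\theta\delta)$, each from a new $P=\mathrm{Probe}(x_I)$. If the median of their norms is at most $41\delta$, **return** $x_I$.

If the loop ends without an output, **return** $x_{\rm in}$.

---

Every product in (4) is evaluated at the stale point $P_0$. Changes in $b$ are absorbed through cheap increments. Changes in $A$ are noticed by the audit when they obstruct progress.

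## 5 Theoretical Performance Analysis

### 5.1 Assumptions

**Assumption 5.1** (UL Objective). The maps $\nabla_xf$ and $\nabla_yf$ are Lipschitz in $(x,y)$. For some $B>0$, $\|b(x)\|\le B$ for all $x$. Also $\ell^*=\inf\ell>-\infty$.

**Assumption 5.2** (LL Objective). Each $g(x,\cdot)$ is $\mu$-strongly convex and $L_g$-smooth. The blocks $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are Lipschitz in $(x,y)$, and $\|\nabla^2_{xy}g\|\le B_g$.

**Assumption 5.3** (Stochastic Oracles). We have unbiased estimators of $\nabla_xf$, $\nabla_yf$, $\nabla_yg$, $\nabla^2_{xy}g$, and $\nabla^2_{yy}g$, each with mean squared error at most $\sigma^2$. A call evaluates one estimator at one point with fresh randomness. A second-order call returns the product of the sampled matrix with one chosen vector.

These are the conditions used by SO-Lazy-BiO. That paper states the Lipschitz property of $\nabla_xf$ only in $y$, but its Lemma D.1 (smoothness of $\ell$) needs it in $x$ as well.

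Let $\Delta=\ell(x_{\rm in})-\ell^*$. The algorithm is given $y_{\rm in}$ and a bound $D_0\ge\|y_{\rm in}-y^*(x_{\rm in})\|$. Unless stated otherwise, $\mathcal O(\cdot)$ hides only $\Delta$, $D_0$, and the constants in the assumptions. The notation $\tilde{\mathcal O}(\cdot)$ also hides powers of $\Lambda$.

**Definition 5.4** ($\epsilon$-Stationarity). A random output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla\ell(\hat x)\|^2\le\epsilon$.

### 5.2 Main Convergence Results

We measure change in two ways. The first sums over all trial steps of a run, including discarded ones:

$$V_A=\sum\|A(x_{i+1})-A(x_i)\|,\qquad V_b=\sum\|b(x_{i+1})-b(x_i)\|.$$

The second does not refer to a run.

**Definition 5.5** (Refresh Number). Say that $x$ *serves* $x'$ if

$$\|(A(x)-A(x'))\,b(x')\|\le\delta+\tfrac14\|\nabla\ell(x')\|.$$

Let $r(x)$ be the supremum of radii $r$ such that $x$ serves every point within distance $r$. Define

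$$\varrho(t)=\min\Big\{1,\ \inf_x\big(|\ell(x)-t|+\delta\,r(x)\big)\Big\},\qquad S=\int_{\ell^*}^{\ell(x_{\rm in})}\frac{dt}{\varrho(t)}.$$

Informally, $\varrho(t)$ is the decrease in $\ell$ that one frozen Jacobian supports near level $t$. The integral $S$ adds up the refreshes needed over all levels.

**Theorem 5.6** (Complexity of Auto-Lazy-BiO). *Under Assumptions 5.1–5.3, for all $\epsilon$ below a threshold depending only on the constants, Algorithm 1 returns an $\epsilon$-stationary point. Its numbers $\mathsf G$ of gradient calls and $\mathsf H$ of second-order calls satisfy $\mathbb E\mathsf G=\mathcal O(\epsilon^{-2})$ and*

$$\mathbb E\mathsf H=\mathcal O\left(\min\left\{\frac1{\epsilon^2},\ \ \frac\Lambda\epsilon\min\Big\{S,\frac{\mathbb EV_A}{\sqrt\epsilon}\Big\}+\frac{\Lambda^2}\epsilon\big(1+\mathbb EV_b\big)\right\}\right).\tag{5}$$

*Moreover, $\mathbb EV_A=\mathcal O(\rho_A\epsilon^{-1/2})$ and $\mathbb EV_b=\mathcal O(\rho_b\epsilon^{-1/2})$.*

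The proof is in Appendix B. Neither the gradient bound nor the first branch of (5) contains a logarithm, so adaptivity costs only a constant factor in the worst case.

**Corollary 5.7** (Polynomial Savings). *The same algorithm has the following guarantees.*

1. *On every problem, $\mathbb E\mathsf H=\tilde{\mathcal O}(\epsilon^{-1}+\rho_b\epsilon^{-3/2}+\rho_A\epsilon^{-2})$.*
2. *Let $Z\subset\mathbb R$ be a union of $k$ closed intervals of length at most $\epsilon$, where $1\le k\le1/\epsilon$. If $y^*$ is locally affine on $\{x:\ell(x)\notin Z\}$, then $\mathbb E\mathsf H=\tilde{\mathcal O}(\sqrt k\,\epsilon^{-3/2})$.*
3. *If $f$ and $g$ are definable in one o-minimal structure and $\{\ell\le\ell(x_{\rm in})+1\}$ is bounded, then $\mathbb E\mathsf H=\tilde{\mathcal O}(\epsilon^{-3/2})$. Here the hidden constant also depends on $\ell$.*

The proof is in Appendix C. In part 2 the intervals are unknown and $\rho_A$ may be of order one, so global constants cannot reveal the saving. Part 3 covers objectives built from finitely many arithmetic operations, exponentials, and logarithms. Its saving comes from the fact that a large gradient tolerates more staleness.

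To compare with Theorem 5.5 of SO-Lazy-BiO, charge $N$ gradient calls for each product. The total cost improves from $\mathcal O(N\epsilon^{-2})$ to $\mathcal O(\epsilon^{-2})+N\,\mathbb E\mathsf H$. In part 3, for example, every $N\le\epsilon^{-1/2}/\Lambda^2$ is free up to a constant. Unlike SO-Lazy-BiO-I, our method uses mini-batches. All their samples are counted.

### 5.3 Optimality

**Theorem 5.8** (Lower Bound). *There are numerical constants $c,C>0$ with the following property. Let $\epsilon\le c$, $\sigma\ge1$, $0\le\bar\rho_A\le1$, $3\sqrt\epsilon\le\bar\rho_b\le1$, and $Q<\infty$. Consider the problems of all dimensions that satisfy Assumptions 5.1–5.3 and these conditions:*

- *$\mu=1$, $x_{\rm in}=0$, and $y^*(0)=0$;*
- *$\Delta$ and the other constants of Assumptions 5.1–5.2 are at most $C$;*
- *$\rho_A\le C\bar\rho_A$ and $\rho_b\le C\bar\rho_b$;*
- *every oracle except the JVP oracle is exact.*

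*Suppose a randomized algorithm returns an $\epsilon$-stationary point on each of them with at most $Q$ calls in expectation. Then on one of them its expected number of JVP calls is at least*

$$c\,\sigma^2\big(\bar\rho_b\,\epsilon^{-3/2}+\bar\rho_A\,\epsilon^{-2}\big).$$

The proof is in Appendix D. The bound does not depend on $Q$, and for fixed $\sigma$ it matches Corollary 5.7(1) up to logarithms. It concerns the five separate oracles of Assumption 5.3, and does not cover repeated queries to one sample function.

*Remark.* Theorem 5.5 of SO-Lazy-BiO charges only $\sigma_{g_{xy}}^2/\sqrt{NT}$ for JVP noise. This cannot hold with a constant independent of $\sigma_{g_{xy}}$: taking $N\approx\sigma_{g_{xy}}^2$ would give $\mathcal O(\epsilon^{-2})$ JVPs at every noise level. Our comparisons hold the noise levels fixed, and our proofs use none of that paper's lemmas.

## 6 Conclusion

Auditing blocks of lazy steps lets a bilevel method discover how long its second-order information remains useful. Auto-Lazy-BiO keeps the best known worst-case rates and needs polynomially fewer second-order evaluations on broad classes of problems. We have not optimized the dependence on the condition number or tested the method numerically. Whether adaptivity requires the logarithms in (5) remains open.

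## References

- N. Alexandrov, J. Dennis, R. Lewis, V. Torczon. A trust-region framework for managing the use of approximation models in optimization. *Structural Optimization*, 1998.
- Anonymous. SO-Lazy-BiO: Accelerating bilevel optimization with reduced second-order information computation. ICLR submission.
- M. Arbel, J. Mairal. Amortized implicit differentiation for stochastic bilevel optimization. *ICLR*, 2022.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.
- J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
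- E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. *TMLR*, 2024.
- X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *JMLR*, 2024.
- X. Chen, M. Yang, Q. Hu, T. Yang. A single-loop, constant-batch first-order penalty method for stochastic bilevel optimization. arXiv:2610.07290, 2026.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- I. Fatkhullin, J. Etesami, N. He, N. Kiyavash. Sharp analysis of stochastic optimization under global Kurdyka–Łojasiewicz inequality. arXiv:2210.01748, 2022.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: Optimal sample complexity without warm-start. *JMLR*, 2023.
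- Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.
- S. Gupta, T. Li. When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139, 2026.
- C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. *Math. Program.*, 2023.
- P. Khanduri, S. Zeng, M. Hong, H.-T. Wai, Z. Wang, Z. Yang. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*, 2021.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- J. Kwon, D. Kwon, H. Lyu. On the complexity of first-order methods in stochastic bilevel optimization. arXiv:2402.07101, 2024.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
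- L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- S. Yang, C. Liu, L. Chen, J. C. S. Lui. Second-order bilevel optimization with accelerated convergence rates. arXiv:2605.06431, 2026.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.

## A Supporting Lemmas

The first three lemmas are standard. The first combines the Neumann series of Ghadimi & Wang (2018) with randomized truncation (Rhee & Glynn, 2015).

**Lemma A.1** (Draws). *A subroutine $\mathrm{Draw}$ with the properties stated in Section 3 exists.*

*Proof.* Let $\eta=\mu/(2L_g^2+2\sigma^2)$ and $p=\eta\mu\le1/2$. Sample $K\ge0$ with $\Pr(K=j)=p(1-p)^j$. Starting from $w_0=w$, compute $w_{j+1}=w_j-\eta\widehat{\nabla^2_{yy}g}\,w_j$ for $j<K$, with fresh samples at $(x,\hat y)$. Return

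$$-\frac{\eta}{p(1-p)^K}\,\widehat{\nabla^2_{xy}g}\,w_K.$$

The mean is $-\eta\nabla^2_{xy}g\sum_j(I-\eta\nabla^2_{yy}g)^jw=\hat Aw$, and the expected number of calls is $1/p$. Each iteration multiplies $\mathbb E\|w_j\|^2$ by at most $(1-p)^2+\eta^2\sigma^2\le1-3p/2$. The second moment is therefore at most

$$\frac{\eta^2(B_g^2+\sigma^2)}p\sum_{j\ge0}\Big(\frac{1-3p/2}{1-p}\Big)^j\|w\|^2\le\Sigma^2\|w\|^2.\qquad\square$$

**Lemma A.2** (Probes). *At every point visited by Algorithm 1, (3) can be achieved with $\mathcal O(\epsilon^{-1})$ gradients.*

*Proof.* A round is at most twice as long as its predecessor. Thus every round has $N\le2\bar W$, and there are at most $3\bar W$ trial steps. At every visited point,

$$\|y_{\rm in}-y^*(x)\|\le D_1\triangleq D_0+3\bar WsB_g/\mu.$$

Put $\omega=1-\mu/(2L_g)$. From $y_{\rm in}$, run $k$ steps of SGD on $g(x,\cdot)$ with step size $1/L_g$ and batch size $\lceil M\omega^{k-j}\rceil$ at step $j$. An exact step contracts distances by a factor of at most $\omega$, so the result $\hat y$ satisfies

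$$\mathbb E\|\hat y-y^*(x)\|^2\le\omega^{2k}D_1^2+\frac{\sigma^2}{L_g^2M(1-\omega)}.$$

The cost is at most $k+M/(1-\omega)$. Choosing $k=\mathcal O(\Lambda)$ and $M=\mathcal O(\epsilon^{-1})$ makes the right side any prescribed constant multiple of $\delta^2$.

Now average $\mathcal O(\epsilon^{-1})$ samples of $\nabla_xf$ and $\nabla_yf$ at $(x,\hat y)$, and project the second average onto the ball of radius $B$. Projection does not increase the distance to $b(x)$. Lipschitz continuity of $\nabla f$ and $A(\cdot,\cdot)$ gives (3). $\square$

**Lemma A.3** (Medians). *If $Z_1,\dots,Z_q$ are independent and $\mathbb E(Z_j-z)^2\le\kappa^2$, then $\Pr(|\operatorname{median}_jZ_j-z|\ge t)\le(2\kappa/t)^q$.*

*Proof.* We may assume $\kappa\le t$. At least $q/2$ variables must deviate by $t$. Apply Chebyshev's inequality and a union bound over at most $2^q$ subsets. $\square$

**Lemma A.4.** *We have $r(x)\ge\max\{s,\|\nabla\ell(x)\|/(5L)\}$. If $\lambda\le1$, then $\varrho$ is $1$-Lipschitz and $\lambda\le\varrho\le1$.*

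*Proof.* If $\|x'-x\|\le r$, then $\|(A(x)-A(x'))b(x')\|\le Lr$ and $\|\nabla\ell(x')\|\ge\|\nabla\ell(x)\|-Lr$. This gives both bounds on $r(x)$. The rest follows because $\varrho$ is an infimum of $1$-Lipschitz functions, each at least $\lambda$. $\square$

## B Theoretical Analysis of Auto-Lazy-BiO

### B.1 Proof of Preliminary Lemmas

Fix a round and condition on everything before it. Let $e_i$ be the error (3) of $P_i$. Define

$$\xi_i=e_i+e_0+\|v_i-\hat A_0\hat b_i\|,\qquad G_i=\|\nabla\ell(x_i)\|.$$

Bars denote averages over $i<N$. Also define

$$\Pi=\frac1N\sum_{i<N}\langle\nabla\ell(x_i),d_i\rangle,\qquad\tilde\Pi=\frac1N\sum_{i<N}\langle\hat a_i+\hat A_i\hat b_i,d_i\rangle,\qquad e_{\rm au}=|\hat\Pi-\tilde\Pi|.$$

Then $|\hat\Pi-\Pi|\le\bar e+e_{\rm au}$. Call the round

- *stale* if $x_0$ fails to serve some $x_i$ with $i<N$;
- *flat* if $\bar G<20\delta$;
- *unlucky* if $\bar\xi>\delta$ or $e_{\rm au}>\delta$.

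Finally, let

$$X=\frac N\delta\big[(\bar e-\delta)_++(e_{\rm au}-\delta)_+\big].$$

Since $\bar e\le\bar\xi$, we have $X=0$ unless the round is unlucky.

**Lemma B.1.** *A round is unlucky with probability at most $4\theta$, and $\mathbb EX\le5\theta^2$.*

*Proof.* Unroll (4). The difference $v_i-\hat A_0\hat b_i$ is the sum of the errors of the $\mathrm{Prod}$ calls at $i,i^-,\dots,0$. There are at most $n+1$ such indices, and they are deterministic. The errors are martingale differences of variance at most $\tau^2$. Hence $\mathbb E\|v_i-\hat A_0\hat b_i\|^2\le\theta^2\delta^2$. With (3), this gives $\mathbb E\bar\xi\le3\theta\delta$, so $\Pr(\bar\xi>\delta)\le3\theta$.

Given Step 1, each $Z_j$ has mean $\frac1N\sum_i\langle\hat A_i\hat b_i,d_i\rangle$ and variance at most $\Sigma^2B^2/m\le\theta^2\delta^2$. Lemma A.3 gives $\Pr(e_{\rm au}\ge t\delta)\le(2\theta/t)^{n+2}$. Taking $t=1$ proves the first claim. Integrating over $t\ge1$ gives

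$$\mathbb E(e_{\rm au}-\delta)_+\le\delta(2\theta)^{n+2}\le4\theta^2\delta/N.$$

Center each $e_i$ at its conditional mean, and let $M$ be the average of the centered variables. Then $\bar e\le\theta\delta+M$ and $\mathbb EM^2\le\theta^2\delta^2/N$. Since $(\bar e-\delta)_+\le(M-\delta/2)_+\le M^2/(2\delta)$, we obtain $\mathbb E(\bar e-\delta)_+\le\theta^2\delta/(2N)$. Adding the two bounds proves the second claim. $\square$

### B.2 Descent in the Upper-Level Objective Function

**Lemma B.2.** *Every accepted round satisfies $\ell(x_N)\le\ell(x_0)-N\lambda+\lambda X$. Every rejected round is stale, flat, or unlucky.*

*Proof.* Smoothness gives $\ell(x_N)-\ell(x_0)\le-Ns\Pi+N\lambda/2$. On acceptance,

$$\Pi\ge4\delta-\bar e-e_{\rm au}\ge2\delta-\delta X/N,$$

which proves the first claim. For the second, decompose

$$\begin{aligned}h_i-\nabla\ell(x_i)={}&(\hat a_i-a(x_i))+(v_i-\hat A_0\hat b_i)+\hat A_0(\hat b_i-b(x_i))\\&+(\hat A_0-A(x_0))b(x_i)+(A(x_0)-A(x_i))b(x_i).\end{aligned}$$

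If the round is not stale, this has norm at most $\xi_i+\delta+G_i/4$. Therefore

$$\langle\nabla\ell(x_i),d_i\rangle\ge G_i-2\|h_i-\nabla\ell(x_i)\|\ge G_i/2-2\delta-2\xi_i.$$

If the round is also neither flat nor unlucky, then $\Pi\ge6\delta$ and $\hat\Pi\ge4\delta$. So it is accepted. $\square$

### B.3 Counting Rounds and Steps

Let $R\le\bar W$ be the number of rounds and $W$ the number of trial steps. Let $R_{\rm st}$, $R_{\rm fl}$, and $R_{\rm un}$ count the stale, flat, and unlucky rounds. Subscripts $k$ index rounds. We have

$$\mathbb ER_{\rm un}\le4\theta\,\mathbb ER,\qquad\mathbb E\sum_{k\le R}X_k\le5\theta^2\,\mathbb ER,\qquad\mathbb ER_{\rm fl}\le4J.\tag{6}$$

The first two bounds follow from Lemma B.1, because the past determines whether a round is run.

For the third, at least half of the points of a flat round have $G_i\le40\delta$. Each estimate in Step 4 has root mean squared error at most $2\theta\delta$. By Lemma A.3, such a point passes the test with probability at least $1/2$. Given its Steps 1–3, a flat round thus ends the run with probability at least $1/(4J)$. The run ends only once, so $\mathbb ER_{\rm fl}/(4J)\le1$.

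**Lemma B.3.** *We have $\mathbb EW=\mathcal O(\epsilon^{-1})$ and $\mathbb ER=\mathcal O(\mathbb EV_A/\sqrt\epsilon+\Lambda)$.*

*Proof.* Let $R_+$ and $R_-$ count accepted and rejected rounds, and let $W_+$ count accepted steps. Summing Lemma B.2 gives

$$R_+\le W_+\le\Delta/\lambda+\sum_kX_k.\tag{7}$$

The period starts at $1$. Each rejected round of length $N\ge2$ can therefore be matched to a distinct earlier accepted round of length $N/2$. A round of length $1$ is never stale, so if rejected it is flat or unlucky. Hence

$$R\le2R_++R_{\rm fl}+R_{\rm un},\qquad W\le3W_++R.$$

By (6) and (7), $(1-4\theta-10\theta^2)\,\mathbb ER\le2\Delta/\lambda+4J$. Thus $\mathbb ER$, $\mathbb EW_+$, and $\mathbb EW$ are all $\mathcal O(\epsilon^{-1})$.

The final period is at most $4\bar W$, so $R_+\le R_-+\log_2(4\bar W)$. Lemma B.2 now gives

$$R\le2(R_{\rm st}+R_{\rm fl}+R_{\rm un})+\log_2(4\bar W).$$

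A stale round contains a point with $\|A(x_i)-A(x_0)\|>\delta/B$, so $R_{\rm st}\le BV_A/\delta$. Taking expectations and using (6) proves the second claim. $\square$

### B.4 Descent in the Potential Function

**Lemma B.4.** *We have $\mathbb ER=\mathcal O(S+\Lambda)$.*

*Proof.* Between rounds, let $t=\ell(x)$ and let $N$ be the current period. Define

$$\Phi(t)=\int_{\ell^*}^t\frac{dw}{\varrho(w)},\qquad z=\log_2\frac{N\lambda}{\varrho(t)},\qquad\Psi=11\,\Phi(t)+|z+1|.$$

Then $\Psi\ge0$, and initially $\Psi\le11S+\mathcal O(\Lambda)$. Since $\varrho$ is $1$-Lipschitz,

$$|\log_2\varrho(t)-\log_2\varrho(t')|\le1.5\,|\Phi(t)-\Phi(t')|.\tag{8}$$

If $z\le0$, then $Ns\le r(x)$, so the next round is not stale. Let primes denote values after that round. There are four cases.

1. *Rejected, with $z>0$.* Since $\varrho\ge\lambda$, we have $N\ge2$. So $z'=z-1$ and $\Psi'=\Psi-1$.

2. *Rejected, with $z\le0$.* The round is flat or unlucky, and $\Psi'\le\Psi+1$.

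3. *Accepted and not unlucky.* Here $t'\le t-N\lambda$, so
$$\Gamma\triangleq\Phi(t)-\Phi(t')\ge\int_0^{N\lambda}\frac{dw}{\varrho(t)+w}=\ln(1+2^z).$$
By (8), $\Psi'-\Psi\le-9.5\,\Gamma+|z+2|-|z+1|$. If $z\le-2$, this is at most $-1$. Otherwise it is at most $1-9.5\ln(5/4)<-1$.

4. *Accepted and unlucky.* Lemma B.2 and $\varrho\ge\lambda$ give $\Phi(t')-\Phi(t)\le X$. By (8), $\Psi'-\Psi\le1+12.5\,(\Phi(t')-\Phi(t))_+\le1+13X$.

In all cases,

$$\Psi'-\Psi\le-1+2\cdot\mathbf 1[\text{flat or unlucky}]+13X.$$

Summing over rounds and using (6) yields $(1-8\theta-65\theta^2)\,\mathbb ER\le11S+\mathcal O(\Lambda)$. $\square$

### B.5 Proof of Theorem 5.6

**Stationarity.** Suppose a tested point has gradient norm $(41+t)\delta$ with $t\ge1$. By Lemma A.3, it passes with probability at most $(4\theta/t)^J$. Its squared gradient norm times this probability is at most $42^2\delta^2(4\theta)^J$. There are at most $\bar W$ tests, and $\bar W(4\theta)^J\le1$.

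The loop ends without an output with probability at most $\mathbb EW/\bar W=\mathcal O(\epsilon^2)$. Also $\|\nabla\ell(x_{\rm in})\|^2\le2L\Delta$. Therefore, for small $\epsilon$,

$$\mathbb E\|\nabla\ell(\hat x)\|^2\le2\cdot42^2\delta^2+\mathcal O(\epsilon^2)\le\epsilon.$$

**Gradients and variations.** The expected number of probes is $\mathbb EW+\mathbb ER=\mathcal O(\epsilon^{-1})$, so $\mathbb E\mathsf G=\mathcal O(\epsilon^{-2})$. The inequalities $V_A\le\rho_AsW$ and $V_b\le\rho_bsW$ give the stated bounds on the variations.

**Second-order calls.** Each draw has constant conditional expected cost, so it suffices to count draws. In one round, $v_0$, the audit, and the test use $\mathcal O((n+1)/\epsilon)$ draws in expectation. The increment at step $i\ge1$ uses at most

$$1+\frac{3(n+1)}{\theta^2\delta^2}\Big(\Sigma^2\|b(x_i)-b(x_{i^-})\|^2+e_i^2+e_{i^-}^2\Big).$$

The difference $i-i^-$ takes $n$ values. For each value, the intervals $[i^-,i]$ have disjoint interiors. Since $\|b\|\le B$, the sum $\sum_i\|b(x_i)-b(x_{i^-})\|^2$ is at most $2Bn$ times this round's contribution to $V_b$. Using (3) and $n=\mathcal O(\Lambda)$, we get

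$$\mathbb E\mathsf H=\mathcal O\Big(\frac1\epsilon\,\mathbb E\sum_{k\le R}(n_k+1)+\Lambda\,\mathbb EW+\frac{\Lambda^2}\epsilon\,\mathbb EV_b\Big).$$

The bound $\sum_k(n_k+1)\le W$, together with $\mathbb EV_b=\mathcal O(\epsilon^{-1/2})$, gives the first branch of (5). The bound $\sum_k(n_k+1)=\mathcal O(\Lambda R)$, together with Lemmas B.3 and B.4, gives the second. $\square$

## C Proof of Corollary 5.7

Part 1 follows directly from Theorem 5.6. Since $\mathbb EV_b=\mathcal O(\epsilon^{-1/2})$ always, it suffices to bound $S$ in the other parts. Vertical bars around a set denote Lebesgue measure.

**Part 2.** Write $h(t)=\operatorname{dist}(t,Z)$, and fix $x$ with $h=h(\ell(x))>0$. If $\|\nabla\ell(x)\|\ge\sqrt{Lh}$, Lemma A.4 gives $r(x)\ge\sqrt{h/L}/5$. Otherwise $\ell$ differs from $\ell(x)$ by less than $h$ on the ball of radius $\sqrt{h/L}/2$ around $x$, so $A$ is constant there. In both cases $\delta r(x)\ge\sqrt{\lambda h}/5$.

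Suppose $h(t)\ge\lambda$. Every $x$ has either $|\ell(x)-t|\ge h(t)/2$ or $h(\ell(x))\ge h(t)/2$. Hence

$$\varrho(t)\ge\min\{1,\sqrt{\lambda h(t)}/8\}.$$

The levels with $h(t)<\lambda$ have measure at most $k(\epsilon+2\lambda)$ and contribute $\mathcal O(k)$ to $S$. Since $|\{0<h\le w\}|\le2kw$ for every $w$, the integral of $h^{-1/2}$ over the remaining levels is at most $\sqrt{8k\Delta}$. Therefore $S=\mathcal O(k+\sqrt{k/\epsilon})=\mathcal O(\sqrt{k/\epsilon})$.

**Part 3.** We use two published facts.

- (Kurdyka, 1998, Theorem 1.) Let $\varphi>0$ be definable and differentiable on a bounded open set. Then there are $c,w_0>0$ and a positive, increasing $C^1$ function $\Upsilon$ such that $\Upsilon'(\varphi(x))\|\nabla\varphi(x)\|\ge c$ whenever $\varphi(x)<w_0$.
- (van den Dries, 1998, Chapter 3.) The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components.

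The function $\ell$ is definable. On $I=[\ell^*,\ell(x_{\rm in})+1]$ its level sets are compact and nonempty. Put

$$\gamma(t)=\min\{\|\nabla\ell(x)\|:\ell(x)=t\}.$$

For $t_0\in I$, apply the first fact to $|\ell-t_0|$ on the part of a large open ball where $\ell\ne t_0$. This gives $1/\gamma(t)\le\Upsilon'(|t-t_0|)/c$ for $t\neq t_0$ near $t_0$, and the right side is integrable. By compactness, $\mathcal L=\int_Idt/\gamma(t)$ is finite. By the second fact, every set $E_w=\{t\in I:\gamma(t)\le w\}$ has at most $m_0$ components, for some $m_0$.

Suppose $t\in[\ell^*,\ell(x_{\rm in})]$ and $\varrho(t)<h\le1$. By Lemma A.4, some $x$ has $|\ell(x)-t|<h$ and $\|\nabla\ell(x)\|\le5h/s$. Such levels $t$ therefore have measure at most $|E_{5h/s}|+2m_0h$. We also have

$$\frac1{\varrho(t)}=1+\int_\lambda^1\mathbf 1[\varrho(t)<h]\,\frac{dh}{h^2},\qquad\int_0^\infty|E_w|\,\frac{dw}{w^2}=\mathcal L.$$

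Integrating over $t$ gives $S\le\Delta+5\mathcal L/s+2m_0\ln(1/\lambda)=\mathcal O(\epsilon^{-1/2})$. $\square$

## D Proof of Theorem 5.8

We use a chain in the style of Carmon et al. (2020) and the rarely informative oracle of Arjevani et al. (2023). Kwon et al. (2024) placed such a chain in the LL response, and Zhang et al. (2026, Lemma A.2) isolate its active link with disjoint selectors. Here these devices must keep the chain hidden from four exact oracles. All implicit constants in this appendix are numerical.

### D.1 The Chain

Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\chi$ be smooth and nondecreasing, with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, and $\chi'=0$ outside $[-3,3]$. For $\alpha\in\mathbb R^T$, set $\alpha_0=1$ and define

$$F_0(\alpha)=-\sum_{j=1}^T\psi(\alpha_{j-1})\big(2+\chi(\alpha_j)\big),\qquad F_1(\alpha)=\sum_{j=1}^T\beta_j(\alpha)\,\alpha_j,$$

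$$\beta_j(\alpha)=-\psi(\alpha_{j-1})\Big(1-16\sum_{i\ge j}\big(|\alpha_i|-\tfrac14\big)_+^2\Big)_+^2.$$

These functions have three properties.

**(a)** We have $-4T\le F_0\le0$ and $\|\nabla F_0\|=\mathcal O(\sqrt T)$. The Hessian of $F_0$ is tridiagonal with bounded entries. All partial derivatives are nonpositive, and $\partial_jF_0\le-1$ when $\alpha_{j-1}\ge1$ and $|\alpha_j|\le1$.

**(b)** If $\beta_j\ne0$, then $\alpha_{j-1}>\frac12$ and $|\alpha_i|<\frac12$ for all $i\ge j$. So at most one $\beta_j$ is nonzero at any point.

The inner sum in $\beta_j$ has a $2$-Lipschitz gradient, whose norm is at most $\frac12$ wherever $\beta_j\neq0$. Thus $\beta_j$ and $\beta_j\alpha_j$ have bounded values, bounded gradients, and $\mathcal O(1)$-Lipschitz gradients. Their gradients vanish wherever $\beta_j=0$. The same bounds hold for $F_1$ and for the vector $\beta$, since comparing two points involves at most two indices.

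**(c)** On the set where $|\alpha_j|<\frac14$ for all $j>k$, we have $\beta_{k+1}=-\psi(\alpha_k)$ and $\beta_j=0$ for $j>k+1$. On this set, $\beta$ and $F_0-F_1$ depend only on $\alpha_1,\dots,\alpha_k$.

Let $p_1,\dots,p_T\in\mathbb R^D$ be orthonormal, and write $\alpha_j=\langle p_j,w\rangle$. For a large numerical constant $C_0$, define

$$\omega(w)=1-\psi\Big(\frac{\|w\|}{2C_0T}\Big),\qquad F(w)=\omega(w)F_0(\alpha)+\tfrac14\|w\|^2.$$

The cutoff $\omega$ equals $1$ for $\|w\|\le C_0T$ and $0$ for $\|w\|\ge2C_0T$. By (a), $F$ is $\mathcal O(1)$-smooth and $F(0)-\inf F\le4T$. Moreover,

$$\|\nabla F(w)\|\ge\tfrac12\qquad\text{if }\|w\|\ge C_0T\text{ or }\alpha_T<1.\tag{9}$$

If $\|w\|\ge C_0T$, the gradient $w/2$ of the quadratic term dominates the remaining $\mathcal O(\sqrt T)$. Otherwise take the first $j$ with $\alpha_j<1$. By (a), $\langle\nabla F,p_j\rangle=\partial_jF_0+\alpha_j/2\le-\frac12$, both when $\alpha_j\ge-1$ and when $\alpha_j<-1$.

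### D.2 Two Bilevel Instances

Let $U$ be a Haar orthogonal $D\times D$ matrix. Let $q_1,\dots,q_T$ be an independent uniform orthonormal frame, and put $p_j=U^\top q_j$. Set $\nu=3\sqrt\epsilon$. For a length $r\in[\nu,1/\nu]$, put $T=\lfloor1/(\nu r)\rfloor$, $w=x/r$, and

$$f_0(x)=\nu r\big[\omega(w)(F_0-F_1)(\alpha)+\tfrac14\|w\|^2\big].$$

**Affine response.** Take $r=1/\bar\rho_b$, $y\in\mathbb R^D$, and

$$g=\tfrac12\|y\|^2-\nu\langle y,Ux\rangle,\qquad f=f_0(x)+\omega(w)\sum_j\beta_j(\alpha)\,\chi(\langle q_j,y\rangle).$$

Then $\langle q_j,y^*(x)\rangle=\nu r\alpha_j$, which lies in $[-\frac12,\frac12]$ when $\beta_j\ne0$. Hence $b(x)=\omega\sum_j\beta_jq_j$, so $\rho_b=\mathcal O(\bar\rho_b)$. Also $\rho_A=0$.

**Curved response.** If $\bar\rho_A\ge\nu^2$, take $r=\nu/\bar\rho_A$, $y\in\mathbb R$, and

$$g=\tfrac12y^2-y\,\nu r\,\omega(w)F_1(\alpha),\qquad f=f_0(x)+y.$$

Then $\rho_b=0$ and $\rho_A=\mathcal O(\nu/r)=\mathcal O(\bar\rho_A)$.

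In both instances $\ell(x)=\nu rF(x/r)$, $\Delta\le4$, $y^*(0)=0$, and $\|\nabla^2_{xy}g\|\le C_1\nu$ for a numerical constant $C_1$. Assumptions 5.1–5.2 follow from (a) and (b). For the affine instance, apply the disjoint-support argument of (b) to the terms $\beta_j\chi(\langle q_j,y\rangle)$ and use $r\ge1$.

The JVP oracle returns the true product multiplied by $\zeta/\pi$. Here $\zeta$ is a fresh Bernoulli variable of mean $\pi=C_1^2\nu^2/\sigma^2$, which is at most $1$ for small $c$. The mean squared matrix error is at most $\sigma^2$. A JVP call *succeeds* if $\zeta=1$.

### D.3 Each Success Reveals at Most One Link

Say that a run is in *stage* $k$ after $k$ successes. Consider an idealized run that stops upon reaching stage $T$ or upon attempting more than $Q'=\lceil8Q\rceil$ calls. In stage $k$, it answers as if $\beta$ and $F_0-F_1$ were evaluated at $(\alpha_1,\dots,\alpha_k,0,\dots,0)$. In the curved $g$, it uses these values of $\beta$ in $F_1=\sum_j\beta_j\alpha_j$.

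Reveal information in this order:

- Initially, reveal $q_1$.
- For each submitted point $x$, including the output, reveal $Ux$.
- After a success in stage $k$, reveal $p_{k+1}=U^\top q_{k+1}$. In the affine instance, also reveal $U^\top z$ for the queried vector $z$. Then reveal $q_{k+2}$ if it exists.

By (c) and the identity $\langle p_j,x\rangle=\langle q_j,Ux\rangle$, the revealed information and the coins determine all idealized answers.

Let $\mathcal Y$ be the span of the revealed vectors $Ux$ and of the vectors whose images under $U^\top$ have been revealed. Its dimension never exceeds $Q''=Q'+1+2T$.

Fix $j$. Until $q_j$ is revealed, the run depends only on $U$, on $q_1,\dots,q_{j-1}$, and on independent randomness. Given these, $q_j$ is uniform on the unit sphere orthogonal to its predecessors. So just before $q_j$ is revealed, or at termination if that comes first,

$$\mathbb E\|\operatorname{Proj}_{\mathcal Y}q_j\|^2\le Q''/(D-T).$$

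From then until the $j$-th success, only vectors $Ux$ are revealed. Condition on all the $q_i$ and on the history. By invariance of Haar measure and induction over the revealed products, $U$ is a uniform isometry from $(U^\top\mathcal Y)^\perp$ onto $\mathcal Y^\perp$. Each new direction added to $\mathcal Y$ is therefore uniform in $\mathcal Y^\perp$. Its expected squared inner product with $q_j$ is at most $1/(D-Q'')$.

Consequently, just before $p_j$ is revealed, or at termination if that comes first,

$$\mathbb E\|\operatorname{Proj}_{\mathcal Y}q_j\|^2\le2Q''/(D-Q'').$$

Choose $D$ large. By Markov's inequality and a union bound over $j$, with probability at least $7/8$,

$$|\langle p_j,x\rangle|\le\frac{\|x\|}{16C_0T}\qquad\text{for every }j\text{ and every }x\text{ submitted in a stage }k<j.\tag{10}$$

On this event, a point submitted in stage $k$ either has $\|w\|>2C_0T$, where $\omega$ vanishes locally, or has $|\alpha_j|\le\frac18$ for all $j>k$. By (c), the idealized answers then equal the true ones, and the two runs coincide.

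### D.4 Completing the Proof

Suppose the expected number of JVP calls, averaged over the random instance, is at most $T/(8\pi)$. Then the expected number of successes is at most $T/8$, so $T$ successes occur with probability at most $1/8$. More than $Q'$ calls occur with probability at most $1/8$.

Together with (10), this shows that the output satisfies the hypothesis of (9) with probability at least $5/8$. Hence

$$\mathbb E\|\nabla\ell(\hat x)\|^2\ge\frac58\cdot\frac{\nu^2}4=\frac{45}{32}\,\epsilon>\epsilon,$$

a contradiction.

Some instance therefore requires more than $T/(8\pi)=\Omega(\sigma^2/(\nu^3r))$ JVP calls in expectation. This is $\Omega(\sigma^2\bar\rho_b\epsilon^{-3/2})$ for the affine response and $\Omega(\sigma^2\bar\rho_A\epsilon^{-2})$ for the curved response. If $\bar\rho_A<\nu^2$, the first bound already dominates the second. Taking the larger bound proves the theorem. $\square$
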